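\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}

\title{The Asymptotically Exact Deterministic Competitive Ratio for\\ Weighted Flow-Time plus Energy on One Machine with Power Down}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online minimization of total weighted flow-time plus energy on a single machine with speed scaling and a sleep state. Jobs are preemptive and their sizes are known at release. For the power function $s^\alpha+g$, Nguyen Kim Thang gave an $O(\alpha/\log\alpha)$-competitive algorithm. We prove that the optimal deterministic competitive ratio is
\[
(1+o(1))\log_2\log_2\alpha \qquad\text{as }\alpha\to\infty,
\]
uniformly in the static power $g$ and the wake-up cost. The upper and lower bounds agree in the leading constant.

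Both bounds hold for every convex, strictly increasing, differentiable power function $P$, with $\alpha$ replaced by $\sup_{s>0}sP'(s)/P(s)$. If this supremum is infinite, then no deterministic algorithm has a bounded ratio.
\end{abstract}

\tableofcontents

\section{Introduction}

An online scheduler learns of each job only at its release. It is \emph{$c$-competitive} if on every instance it pays at most $c$ times the cost of any offline schedule. On a machine with power management the scheduler makes three decisions: which job to run, how fast to run, and when to sleep. A standard objective is the total weighted flow-time plus the energy.

For active power $s^\alpha+g$ and an arbitrary wake-up cost, Theorem~4 of Nguyen~\cite{N14} gives the ratio $\max\{64,32\alpha/\ln\alpha\}$. We know of no published bound of smaller order in $\alpha$, even without static power and wake-up cost. In that special case, the order $\alpha/\log\alpha$ arises from running the densest job first and using extra speed to finish partly processed jobs. We show that a different selection of jobs reduces the ratio doubly exponentially, and we determine the best possible deterministic ratio up to lower-order terms.

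\subsection{Approach and Contribution}

\paragraph{Model.}
An instance has finitely many jobs. Job $j$ has a release time $r_j$, a size $p_j>0$ and a weight $w_j>0$, all revealed at time $r_j$. Preemption is allowed and, as in the formulation of~\cite{N14}, the speed may be divided among jobs. The machine starts asleep. While asleep it does no work and uses no energy, and each wake-up costs $A\ge0$. While active at speed $s\ge0$ it uses power $P(s)$, where $P$ is convex, strictly increasing and differentiable, and $P(0)=g\ge0$. The objective is $\sum_jw_j(C_j-r_j)$ plus the total energy, where $C_j$ is the completion time of $j$. Define
\[
\Gamma=\sup_{s>0}\frac{sP'(s)}{P(s)}\in[1,\infty].
\]
For $P(s)=s^\alpha+g$ with $\alpha\ge1$ we have $\Gamma=\alpha$. Throughout, $\log$ has base $2$ and $(x)_+=\max\{x,0\}$.

\paragraph{Results.}
\begin{enumerate}
\item If $\Gamma<\infty$, there is a deterministic algorithm whose ratio is at most $\log\log\Gamma+O(\sqrt{\log\log\Gamma})$ as $\Gamma\to\infty$ (Theorem~\ref{thm:upper}).
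\item For every $P$ with large $\Gamma$ and every $A$, each deterministic algorithm has ratio at least $\log\log\Gamma-3\log\log\log\Gamma-O(1)$. If $\Gamma=\infty$, its ratio is unbounded (Theorem~\ref{thm:lower}).
\item The proofs also apply to weighted flow-time on one machine of fixed speed. With speed $1+\epsilon$, the optimal deterministic ratio is $(1+o(1))\log\log(1/\epsilon)$ as $\epsilon\to0$. Without extra speed it is $\log\Delta\pm O(1)$, where $\Delta$ bounds the ratio of any two weights (Corollary~\ref{cor:fixed}).
\end{enumerate}
All hidden constants are absolute. The improvement over~\cite{N14} concerns the growth in $\alpha$: for small $\alpha$, our explicit bound is the larger one. We make no claim about running time.

\paragraph{Approach.}
We spread the unfinished work along a vertical axis measured in units of weight, and always execute the highest work. The height $y$ of this \emph{layout} determines the speed and, together with the accumulated flow-time, the wake-ups. We bound the integral of $y$ by the offline cost, and the pending weight by about $y\log\log\Gamma$. Three ideas give the second bound.

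First, we balance the numbers of jobs of weight \emph{at least} $2^k$, over all $k$. This costs only $y$ for each doubling of the weights, rounding included. Second, when many jobs have similar weight and density, the surplus is treated as divisible. Dummy work separates very different densities, so that only about $\log\log\Gamma$ doublings matter near any one density. Third, the boundaries between density groups are staggered across weights. This avoids a factor of $2$ at the boundaries.

For the lower bound, the adversary forces a sequence of unfinished jobs in which any $u$ consecutive ones include a job of weight nearly $u$ or more. A sequence of length $N$ then weighs about $N\log N$, while an offline schedule has pending weight at most $N$.

\subsection{Related work}

Bansal, Pruhs and Stein~\cite{BPS} studied weighted flow-time plus energy without a sleep state. Bansal, Chan and Pruhs~\cite{BCP} obtained constant ratios for general power functions when the weights are equal or the flow-time is fractional; see also~\cite{AWT}. Their fractional result yields $O(\alpha/\log\alpha)$ for ordinary weighted flow-time. That order is also attainable on unrelated machines~\cite{DH}. Our use of convexity in Lemma~\ref{lem:speed} is modelled on the potential arguments of~\cite{BCP,AWT}.

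Lam et al.~\cite{LLTTW} introduced sleep management for unweighted flow-time plus energy, and Nguyen~\cite{N14} treated weights. We take from these papers the idea of delaying a wake-up until enough flow-time has accumulated. The cumulative idle timer and the division into phases in Lemma~\ref{lem:sleep} follow~\cite{N14}.

At fixed speed, Highest Density First is $(1+\epsilon)$-speed $(1+1/\epsilon)$-competitive~\cite{BLMP}. Without extra speed, Bansal and Dhamdhere~\cite{BD} obtained $O(\log\Delta)$ by balancing disjoint weight classes. Our selection rule is a cumulative variant of theirs. Azar and Touitou~\cite{AT} obtained a ratio logarithmic in the smallest of the weight, size and density ratios. The picture of work lying below a horizontal bar comes from their paper, and Lemma~\ref{lem:arrival} plays the role of their Lemmas~4.5 and~4.8. The staggering of boundaries is in the spirit of the shifting technique~\cite{HM}.

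Bansal and Chan~\cite{BC} proved a deterministic lower bound of $\Omega(\sqrt{\log\Delta/\log\log\Delta})$ at fixed speed. Like theirs, our adversary plays heavy jobs against light ones on separated scales and ends with a stream of small jobs. Recently, Lindermayr~\cite{L26} ruled out constant ratios at fixed speed for randomized algorithms as well.

\subsection{Organization}
Section~\ref{sec:layout} constructs the layout. Section~\ref{sec:upper} adds the speed and sleep policies and proves the upper bound. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:fixed} treats fixed speed.

\section{Framework for Job Selection}\label{sec:layout}

Nothing in this section depends on how the speed is chosen.

\subsection{A Selection Rule}

The \emph{level} of job $j$ is $k_j=\lfloor\log w_j\rfloor$. Put $\omega_j=2^{k_j}$, so that $\omega_j\le w_j<2\omega_j$. For a finite set $J$ of jobs, let $N_k(J)$ count its jobs of level at least $k$, and define
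\[
h(J)=\max_{k\in\mathbb Z}2^kN_k(J).
\]
The function $h$ is monotone under inclusion, and
\begin{equation}\label{eq:sub}
\omega_j\le h(J\cup\{j\})\le h(J)+\omega_j .
\end{equation}
Suppose all levels in $J$ lie in $\{k_0,\dots,k_0+b-1\}$. Summing the identity $2\omega_j=2^{k_0}+\sum_{k=k_0}^{k_j}2^k$ over $J$ gives
\begin{equation}\label{eq:band}
\sum_{j\in J}2\omega_j\le(b+1)h(J).
\end{equation}

Let $T$ be a nonempty set of jobs with remaining volumes $q_j>0$, and write $q(J)=\sum_{j\in J}q_j$. The \emph{selection rule} takes the largest $k^*$ with $2^{k^*}N_{k^*}(T)=h(T)$. It runs a job of least remaining volume among those of level at least $k^*$. Completed jobs leave $T$.

\begin{lemma}\label{lem:rule}
Suppose the rule executes $x\le q(T)$ units of work, with no arrivals, and let $q^+$ denote the new remaining volumes. For every subset $J$ of the original set $T$, there is a set $J^+$ of unfinished jobs such that
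\[
h(J^+)\le h(J),\qquad q^+(J^+)\ge\min\{q(J),\,q(T)-x\}.
\]
\end{lemma}
\begin{proof}
By iteration, it suffices to treat a period in which a single job $j^*$ runs. If $j^*$ completes, we may delete it from $J^+$ at no loss. If $h(J)=h(T)$, take $J^+=T$. If $j^*\notin J$, take $J^+=J$.

In the remaining case $h(J)<h(T)$, so $T\setminus J$ contains a job of level at least $k^*$. Let $j$ be such a job of lowest level, and let $J^+$ be $J$ with $j^*$ replaced by $j$. The choice of $j^*$ gives $q^+(J^+)\ge q(J)$.

The count $N_k$ increases only for $k_{j^*}<k\le k_j$, and then by one. Fix such a $k$. The set $J$ contains all jobs of $T$ with level in $[k^*,k)$, so
\[
d:=N_{k^*}(T)-N_{k^*}(J)=N_k(T)-N_k(J)\ge1 .
\]
Since $k>k^*$, we have $2^kN_k(T)<h(T)$, and both sides are multiples of $2^{k^*}$. Therefore
\[
2^kN_k(J^+)=2^kN_k(T)-2^k(d-1)\le h(T)-2^{k^*}d=2^{k^*}N_{k^*}(J)\le h(J).\qedhere
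\]
\end{proof}

\subsection{The Layout}

Fix an integer $M\ge2$ and set
\[
L=2^{M^2},\qquad D=2^L,\qquad \epsilon=\frac3{\sqrt D},\qquad \sigma=1+\frac2M,\qquad u_i=2^{iM}\quad(i\in\mathbb Z).
\]
Note that $\sigma\le2$ and $\sqrt D\ge4(M+1)^2$. Job $j$ has \emph{class} $c\in\mathbb Z$ if $D^{c-1}<p_j/\omega_j\le D^c$, and \emph{band} $i$ if $u_i\le\omega_j<u_{i+1}$. Its \emph{type} is the pair formed by its level and its class.

The layout describes a virtual schedule, and $q_j$ now denotes remaining volume in that schedule. The layout consists of components, finitely many of which are nonempty. Each component has a continuous, piecewise linear, nondecreasing function $R$. We call $R(\lambda)$ its volume \emph{below height $\lambda$}, and the slope of $R$ its \emph{thickness}. There are three kinds of component.

\begin{description}
\item[Padding.] This is dummy work. Each class $c$ has a length $z_c\ge0$, initially zero. Put
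\[
H_c=\sum_{c'\ge c}z_{c'},\qquad y=\sum_cz_c .
\]
The padding has thickness $a_c=D^{c-3/2}$ on $(H_{c+1},H_c]$. Thus it fills $(0,y]$ and becomes thinner with height.

\item[Racks.] For each pair of integers $(i,d)$ with $d\equiv i\pmod M$ there is a rack. It holds a set $T$ of jobs of band $i$ and classes $d,\dots,d+M-1$, with at most $L$ jobs of each level. Every job fits exactly one rack. The \emph{base} of the rack is $\beta=H_{d+M+1}$. With $\theta=MD^{d+M-1}$, its function is
\begin{equation}\label{eq:rack}
R(\lambda)=\max_{J\subseteq T}\ \min\bigl\{q(J),\ \theta\,(\lambda-\beta-h(J))_+\bigr\}.
\end{equation}
Its thickness is at most $\theta$. If $T\neq\emptyset$, the least $\lambda$ with $R(\lambda)=q(T)$ is $\beta+h(T)+q(T)/\theta$.

\item[Pools.] For each class $c$ there is a pool, which holds the jobs of class $c$ evicted from racks. Each such job occupies finitely many intervals of heights, called its \emph{pieces}, and has the same thickness on all of them. Pieces in one pool are disjoint.
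\end{description}

\paragraph{Arrival.}
When a job $j$ of class $c$ arrives, put $\omega=\omega_j$ and perform three steps.
\begin{enumerate}
\item Increase $z_c$ by $\sigma\omega$. This translates every rack with $d+M+1\le c$ upward by $\sigma\omega$. Translate every pool $c'$ with $c'+M+1\le c$ by the same amount.
\item Add $j$ to its rack, whose base we denote by $\beta$. If that rack now holds $L+1$ jobs of level $k_j$, evict one of them, $e$, with least remaining volume. Possibly $e=j$.
\item If a job $e$ was evicted, insert it into the pool of its class, starting at height $x=\beta+L\omega$, as follows. Let $f$ be the thickness of that pool. Put $\gamma=q_e/\omega$ on $(x,x+\omega]$, labelled by $e$. For $\lambda>x$ define
\[
f^+(\lambda)=\max\{f(\lambda),\gamma(\lambda)\},\qquad
\gamma(\lambda+\omega)=\min\{f(\lambda),\gamma(\lambda)\}.
\]
Job labels follow the values, and in a tie the old label stays. The new thickness is $f^+$ above $x$ and is unchanged elsewhere.
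\end{enumerate}
In step 3 the thicker piece stays and the thinner one is carried up by $\omega$. The carry vanishes within distance $\omega$ above the larger of $x$ and the old top of the pool. Volume is conserved and pieces keep their thickness, so pool $c'$ always has thickness at most $D^{c'}$. The rack of step 2 and the pool of step 3 are not among the components translated in step 1.

\paragraph{Service.}
To \emph{cut} the layout at height $y^+\le y$, remove from every component its volume above $y^+$. Padding and pools are truncated, so $H_c$ becomes $\min\{H_c,y^+\}$. A rack executes $q(T)-R(y^+)$ units by the selection rule. If $y^+\le\beta$, this empties the rack. Otherwise its base is unchanged, and its new function is $\min\{R(\lambda),R(y^+)\}$. Indeed, Lemma~\ref{lem:rule} shows that the new function is at least this, and the reverse inequality is immediate. \emph{Serving} the layout means lowering the cut continuously.

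\paragraph{The real schedule.}
Each type receives the same total rate of work as in the virtual schedule. Within a type, the machine runs a job of shortest real remaining volume (SRPT). Work on the padding is wasted. We write $W$ for the total weight of the jobs pending in the real schedule.

\subsection{Analysis}

\begin{lemma}\label{lem:inv}
The following hold at all times.
\begin{enumerate}
\item Rack $(i,d)$ satisfies $\beta+h(T)+q(T)/\theta\le H_d$.
\item Every piece of a job $e$ in pool $c$ lies in $(H_{c+M+1}+L\omega_e,\ H_{c-M+1}]$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first statement always holds for an empty rack. A cut at $y^+$ raises no work, leaves none above $y^+$, and replaces each $H_c$ by $\min\{H_c,y^+\}$. Hence it preserves both statements.

Consider the arrival of a job $j$. For a translated component, the work and its bounds all rise by $\sigma\omega$. For any other component, the base or lower bound is unchanged and the upper bound does not decrease. It remains to examine steps 2 and 3.

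In the rack $(i,d)$ of $j$, the quantity $h(T)+q(T)/\theta$ grows by at most $\omega+\omega/M$, by \eqref{eq:sub}. Meanwhile $H_d$ grows by $\sigma\omega$.

Suppose a job $e$ of class $c$ is evicted, so that $c-M+1\le d\le c$. Its pieces lie above $x=H_{d+M+1}+L\omega\ge H_{c+M+1}+L\omega_e$, and older pieces only move up. Before the arrival the rack held $L$ jobs of level $k_j$, so $h(T)\ge L\omega$. By the first statement, $x\le H_d\le H_{c-M+1}$ at that time. Hence the new top of the pool exceeds the old value of $H_{c-M+1}$ by at most $\omega$. That value grows by $\sigma\omega$, since the class of $j$ is at least $d$.
\end{proof}

Let $X(\lambda)$ be the total volume above height $\lambda\ge0$, padding included. By Lemma~\ref{lem:inv}, nothing lies above $y$. So $X$ is continuous and piecewise linear, strictly decreasing on $[0,y]$, and zero from $y$ on. In particular, the layout can be served at any prescribed total rate, and
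\begin{equation}\label{eq:service}
\text{serving $x$ units replaces $X$ by $(X-x)_+$.}
\end{equation}

\begin{lemma}\label{lem:arrival}
Let $X$ and $X^+$ be the functions before and after the arrival of a job $j$. For all $\lambda\ge0$,
\[
X^+(\lambda)\le X(\lambda)+(1+\epsilon)p_j,\qquad X^+(\lambda+\sigma w_j)\le X(\lambda).
\]
\end{lemma}
\begin{proof}
Let $c$ be the class of $j$, and put $p=p_j$ and $\omega=\omega_j$. The total volume grows by $p+\pi$, where $\pi=a_c\sigma\omega\le2p/\sqrt D$.

\emph{First inequality.} Every component that is not translated satisfies $R^+\ge R$. For the padding and the pools, this is because the thickness does not decrease at any height. For the rack of $j$, an evicted job $e\ne j$ can be replaced by $j$ in any set $J$ of \eqref{eq:rack}: the two have the same level, and $q_e\le p$.

We next bound the total thickness of the translated components. All their classes are at most $c-2$. A rack of band $i$ has $\sum_{j'\in T}\omega_{j'}<Lu_{i+1}$. By \eqref{eq:sub}, its volume therefore lies between $u_i$ and $2Lu_{i+1}=2^{M^2+M+1}u_i$ above its base. Racks with the same largest class $c'=d+M-1$ have the same base and distinct bands. So at most $M+2$ of them have positive thickness at any one height. The total thickness in question is thus at most
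\[
\sum_{c'\le c-2}\bigl((M+2)M+1\bigr)D^{c'}\le2(M+1)^2D^{c-2}.
\]
The translation by $\sigma\omega\le2\omega$ moves at most $4(M+1)^2p/D\le p/\sqrt D$ units across height $\lambda$. Adding $p+\pi$ proves the first inequality.

\emph{Second inequality.} Call $R^+(\lambda+\sigma\omega)-R(\lambda)$ the \emph{gain} of a component. Translated components have gain zero, and all others have nonnegative gain. The padding gains at least $\pi$, because it is sorted by thickness. As $\omega\le w_j$, it suffices to show that the gains sum to at least $p+\pi$. Let $\beta$ be the base of the rack of $j$.

Suppose first that $\lambda\le\beta-\omega/M$. Since $\beta\le H_{c+2}$, the padding alone gains at least
\[
a_{c+2}\,\omega/M\ge p\sqrt D/M\ge2p\ge p+\pi .
\]

Now suppose that $\lambda>\beta-\omega/M$, and put $\lambda_0=\max\{\lambda,\beta\}$. Then $\lambda_0+\omega+\omega/M\le\lambda+\sigma\omega$. For the rack of $j$, let $J$ attain $\rho:=R(\lambda_0)=R(\lambda)$ in \eqref{eq:rack}, with $J=\emptyset$ if $\rho=0$. Thus $J=\emptyset$ or $h(J)<\lambda_0-\beta$. By \eqref{eq:sub}, the set $J'=J\cup\{j\}$ satisfies
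\[
q(J')\ge\rho+p,\qquad
\theta\,(\lambda+\sigma\omega-\beta-h(J'))\ge\rho+\theta\omega/M\ge\rho+p .
\]
So the rack gains at least $p$, unless $J'$ contains an evicted job $e$. In that event there are two cases, according to the position of $x=\beta+L\omega$.

If $\lambda_0\le x$, then $h(J)<L\omega$. So $J'$ misses one of the $L+1$ jobs of level $k_j$. Replacing $e$ by that job preserves $h$ and does not decrease $q$. Again the rack gains at least $p$.

If $\lambda_0>x$, then $\lambda=\lambda_0$. Deleting $e$ from $J'$ shows that the rack gains at least $p-q_e$. In the pool of $e$ we have $f^+(\xi)-f(\xi)=\gamma(\xi)-\gamma(\xi+\omega)$ and $\gamma(\xi+\omega)\le f(\xi)$ for $\xi>x$. The gain of the pool is therefore
\[
\int_\lambda^{\lambda+\omega}f+\int_x^{x+\omega}\gamma-\int_{\lambda+\omega}^{\lambda+2\omega}\gamma\ \ge\ q_e .
\]
The rack and the pool together gain at least $p$, as required.
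\end{proof}

The next lemma uses the classical optimality of SRPT~\cite{S68}: at every time, it has the fewest pending jobs among all preemptive schedules. By a change of time variable, this also holds for any prescribed rate of work.

\begin{lemma}\label{lem:weight}
At all times, $W\le\kappa y$, where $\kappa=M^2+48M+25$.
\end{lemma}
\begin{proof}
Put $Y_c=\sum_{|c'-c|\le M}z_{c'}$, so that $\sum_cY_c=(2M+1)y$.

\emph{Types with work in a pool.} Consider such a type, with rounded weight $\omega$ and class $c$. Let $\ell$ be the total length of its pieces. A piece of job $j$ has thickness at most $p_j/\omega$, and at most $L$ jobs of the type are in a rack. Hence $\sum_jq_j/p_j\le L+\ell/\omega$, where the sum is over the type.

The original sizes in this type fall into $L$ ranges of the form $(b,2b]$. Consider the schedule that gives each range its virtual rate and serves that range in order of arrival. In each range, at most one pending job has been started and the others have volume greater than $b$. The total remaining volume of the range equals its virtual remaining volume, which is at most $2b\sum_jq_j/p_j$, summed over the range. So this schedule, and hence also SRPT, has at most $3L+2\ell/\omega$ pending jobs of the type. Their weight is at most $6L\omega+4\ell$.

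By Lemma~\ref{lem:inv}, we have $L\omega\le Y_c$, and the lengths $\ell$ of the types in class $c$ sum to at most $Y_c$. These types have distinct powers of two as their values of $\omega$. So their total weight is at most $12Y_c+4Y_c=16Y_c$.

\emph{Other types.} Here SRPT has no more pending jobs than the virtual schedule, in which all pending jobs are in racks. It suffices to bound the sum of $B_T:=\sum_{j\in T}2\omega_j$ over the nonempty racks. For rack $(i,d)$ put $Z_T=z_d+\dots+z_{d+M}$. Lemma~\ref{lem:inv}, \eqref{eq:sub} and \eqref{eq:band} give
\[
u_i\le h(T)\le Z_T,\qquad B_T\le\min\{(M+1)Z_T,\ 2Lu_{i+1}\}.
\]
Charge $B_Tz_c/Z_T$ to each class $c\in\{d,\dots,d+M\}$. This charge is at most $\min\{(M+1)z_c,2Lu_{i+1}\}$, and it occurs only if $u_i\le Z_T\le Y_c$.

Fix $c$ with $z_c>0$. In band $i$, at most two racks charge $c$ if $i\equiv c\pmod M$, and at most one does otherwise. The bands with $Lu_{i+1}\le Y_c$ charge at most $4Y_c/(1-2^{-M})\le6Y_c$ in total. Every other band that charges $c$ satisfies
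\[
2^{-M(M+1)}Y_c<u_i\le Y_c .
\]
These are $M+1$ consecutive bands, so they contain at most $M+3$ racks that charge $c$. Their total charge is at most $(M+3)(M+1)z_c$.

Summing over all classes gives $W\le\bigl((M+3)(M+1)+22(2M+1)\bigr)y=\kappa y$.
\end{proof}

\section{Minimizing Weighted Flow-Time plus Energy with Power Down}\label{sec:upper}

\paragraph{The problem.}
The machine has active power $P$ with $\Gamma<\infty$, static power $g=P(0)$ and wake-up cost $A$. It remains to choose its speed and its state. Let $Q(s)=P(s)-g$, an increasing bijection of $[0,\infty)$ onto itself.

\subsection{The Algorithm}

Maintain the layout with
\[
M=\Bigl\lceil\sqrt{\log\log(9\Gamma^2)}\,\Bigr\rceil .
\]
Then $M\ge2$ and $\epsilon\le1/\Gamma$. An active machine is \emph{working} if $y>0$ and \emph{idle} if $y=0$.
\begin{description}
\item[In working state.] Serve the layout at speed $(1+\epsilon)v$, where $v=Q^{-1}(\max\{2y,g\})$.
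\item[In idle state.] Go to sleep once the idle time accumulated since the last wake-up reaches $A/g$. If $g=0$, stay active.
\item[In sleep state.] If $y>0$, wake up as soon as $2y>g$ or the weighted flow-time accumulated during this sleep reaches $A$.
\end{description}
Put $v=0$ outside the working state. Note that the machine is working whenever $2y>g$. All real work lies above some positive height that depends only on the instance, so every job completes in finite time. If $g=0$, the last padding may take infinitely long to disappear; the bounds below include its cost.

\subsection{Analysis}

Fix any feasible offline schedule of finite cost, and call its cost $\OPT$. Denote its speed, remaining volumes and pending weight by $s^*(t)$, $q_j^*(t)$ and $W^*(t)$. Let $\mathcal F^*=\int W^*$ be its weighted flow-time and $\mathcal E^*$ its energy in the active state.

\begin{lemma}\label{lem:speed}
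The integral of $\max\{2y(t),g\}$ over all working times is at most $2\sigma\,\OPT$.
\end{lemma}
\begin{proof}
Let $m(t)=2y(t)-2\sigma W^*(t)$ if this number exceeds $g$, and $m(t)=0$ otherwise. We first show that $\int m\le\mathcal E^*$. For $\mu\ge g$ define
\begin{equation}\label{eq:phi}
\Phi_\mu(t)=\max_S\Bigl\{\frac{X_t(\mu/2+\sigma w(S))}{1+\epsilon}-\sum_{j\notin S}q^*_j(t)\Bigr\}.
\end{equation}
Here $X_t$ is the function $X$ at time $t$, the set $S$ ranges over subsets of the released jobs, $w(S)$ is its weight, and the sum is over released jobs. Taking all released jobs for $S$ shows that $\Phi_\mu\ge0$. Taking the jobs pending offline gives the first of the inclusions
\begin{equation}\label{eq:incl}
\{m>\mu\}\subseteq\{\Phi_\mu>0\}\subseteq\{2y>\mu\}.
\end{equation}
The second holds because $X_t$ vanishes from $y(t)$ on.

Initially $\Phi_\mu=0$. The arrival of a job $j$ does not increase $\Phi_\mu$: apply the first inequality of Lemma~\ref{lem:arrival} if $j\notin S$, and the second if $j\in S$. Between arrivals, $\Phi_\mu$ is a maximum of finitely many absolutely continuous functions. Where it is positive, the machine is working and each maximizing term has $X_t>0$. By \eqref{eq:service}, its derivative there is at most $s^*-v$ almost everywhere. On its zero set, the derivative is zero almost everywhere. Hence, over any finite horizon starting at time zero,
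\[
\int_{\{\Phi_\mu>0\}}(s^*-v)\ge0 .
\]
Together with \eqref{eq:incl}, this gives, over the same horizon,
\begin{equation}\label{eq:level}
\int_{\{m>\mu\}}(v-s^*)_+\le\int_{\{2y>\mu\}}(s^*-v)_+ .
\end{equation}

Let $\psi(z)=P'(Q^{-1}(z))$ for $z>g$, and $\psi(z)=0$ for $z\le g$. This function is nondecreasing and left-continuous. So $\psi(z)=\nu([g,z))$ for a nonnegative measure $\nu$ on $[g,\infty)$. Integrating \eqref{eq:level} against $\nu(d\mu)$ yields
\[
\int\psi(m)(v-s^*)_+\le\int\psi(2y)(s^*-v)_+ .
\]
We have $m\le2y$, and $Q(v)=2y$ whenever $2y>g$. By convexity of $Q$, the left integrand is at least $(m-Q(s^*))_+$ and the right integrand is at most $(Q(s^*)-m)_+$. Therefore $\int m\le\int Q(s^*)\le\mathcal E^*$. Now let the horizon tend to infinity.

Next, let $\tau$ be the total working time. We claim that $g\tau\le\mathcal E^*$, reading $g\tau$ as zero if $g=0$. Suppose $g>0$ and put $s_0=Q^{-1}(g)$. The layout receives at most $(1+\epsilon)\sum_jp_j$ units of work, and $v\ge s_0$ in the working state. So $\tau\le\sum_jp_j/s_0$. Also $P(s)\ge gs/s_0$ for all $s$: this is clear for $s\le s_0$, and for $s\ge s_0$ it follows from convexity of $Q$. Thus $\mathcal E^*\ge g\sum_jp_j/s_0\ge g\tau$.

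Finally, $\max\{2y,g\}\le m+g+2\sigma W^*$. The integral in the lemma is therefore at most $2\mathcal E^*+2\sigma\mathcal F^*\le2\sigma\,\OPT$.
\end{proof}

\begin{lemma}\label{lem:sleep}
The wake-up costs, the idle energy and the weighted flow-time accumulated during sleep sum to at most $12\,\OPT$.
\end{lemma}
\begin{proof}
If $A=0$, all three are zero. If $g=0$, the only cost is one wake-up, which every schedule of a nonempty instance pays. So assume $A,g>0$.

A \emph{phase} runs from the start of one sleep of the algorithm to the start of the next. The final, infinite sleep costs nothing. Each phase contains idle time $A/g$ and contributes at most $3A$ to the sum.

The offline machine changes state in at most twice as many phases as it has wake-ups. If it is active throughout a phase, it uses energy at least $A$ there.

Suppose it sleeps throughout a phase. The jobs released during the algorithm's sleep then stay pending offline until the phase ends. If their flow-time triggered the wake-up, the offline weighted flow-time in the phase is at least $A$. Otherwise $2y>g$ at the wake-up. The layout was empty when the sleep began, so $y=\sigma\sum_j\omega_j\le2W$ at that moment, and these jobs weigh more than $g/4$. At least $A/g$ time remains in the phase. So the offline weighted flow-time in the phase is at least $A/4$.

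Altogether, $A$ times the number of phases is at most $4\,\OPT$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $P$ be convex, strictly increasing and differentiable, with $P(0)\ge0$ and $\Gamma<\infty$, and let $A\ge0$. The algorithm is $(M^2+50M+182)$-competitive for weighted flow-time plus energy on a single machine. As $\Gamma\to\infty$, this ratio is
\[
\log\log\Gamma+O\bigl(\sqrt{\log\log\Gamma}\bigr).
\]
\end{theorem}
\begin{proof}
Integrating $P'(s)/P(s)\le\Gamma/s$ gives $P((1+\epsilon)v)\le(1+\epsilon)^\Gamma P(v)\le3P(v)$. By Lemma~\ref{lem:weight}, the cost per unit of working time is at most
\[
\kappa y+3\bigl(g+\max\{2y,g\}\bigr)\le(\kappa/2+6)\max\{2y,g\}.
\]
No job is pending in the idle state. Lemmas~\ref{lem:speed} and~\ref{lem:sleep} now bound the ratio by
\[
\sigma(\kappa+12)+12=M^2+50M+145+74/M\le M^2+50M+182 .\qedhere
\]
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

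\paragraph{The problem.}
We first play against a deterministic scheduler whose total speed is at most $1$. The aim is to leave it with much more pending weight than an offline schedule of speed $1$. Afterwards we allow arbitrary speeds and charge for energy.

\paragraph{Parameters.}
Fix an integer $N\ge4$ and put $\eta=1/\log N$. Let $b_1=1$ and $b_{k+1}=\lceil(1+\eta)b_k\rceil$. Let $b_1,\dots,b_r$ be the terms that are at most $N$; then $r\le1+\log^2N$. A job of weight $b_k$ has \emph{rank} $k$. Set
\[
K=5(r+1),\qquad x_i=K^{(r+2)(N+1-i)},\qquad S_i=x_1+\dots+x_i,\qquad U=K^{(r+3)N},
\]
for $1\le i\le N$, with $S_0=0$. Note that $K\ge10$ and $\log U=O(N\log^3N)$.

\paragraph{The adversary.}
The adversary records some of the released jobs in a stack, at positions $1,\dots,n$. Initially $n=0$. While $n<N$, it performs the following round.
\begin{enumerate}
\item Choose the largest $k$ such that $b_k\le n+1$ and the last $b_k-1$ jobs of the stack all have rank less than $k$. The value $k=1$ always qualifies. Put $a=n+2-b_k$.
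\item Release a job of weight $b_k$ and size $p=S_{n+1}-S_{a-1}$. Wait for time $p-x_{n+1}$. Let $q\ge x_{n+1}$ be the remaining volume of the new job.
\item Let $i$ be the least index in $\{a,\dots,n+1\}$ with $q\ge x_iK^{-k}$. Wait for a further time $S_{n+1}-S_i$. Erase the records at positions $i$ and above, record the new job at position $i$, and set $n=i$. We say that the round \emph{lands} at $i$.
\end{enumerate}

\begin{lemma}\label{lem:stack}
The adversary stops at a time $t_0\le U$, having released total size and total weight at most $U$ each. At time $t_0$:
\begin{enumerate}
\item the jobs in the stack have total weight at least $N(\log N-2)$;
\item each of them has remaining volume at least $3$;
\item some offline schedule of speed $1$ has pending weight at most $N$.
\end{enumerate}
\end{lemma}
\begin{proof}
Give vacant positions rank zero. A round landing at $i$ keeps the ranks at positions below $i$ and increases the rank at $i$. So the vector of ranks increases lexicographically, and there are at most $(r+1)^N$ rounds. The duration of a round, and the size and weight of its job, are each at most $4x_1$. Since $4x_1(r+1)^N\le U$, the first assertion follows.

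\emph{Weight of the stack.} We claim that, for every $l\le r$, any $b_l$ consecutive occupied positions include a job of rank at least $l$. A round landing at $i\le n$ truncates the stack and increases its last rank, which preserves the claim. A round landing at $n+1$ creates only windows that end there. For $l\le k$ these contain the new job. For $l>k$ the claim follows from the maximality of $k$.

For every integer $u\in[1,N]$, the largest $b_l\le u$ exceeds $u/(1+\eta)$. So, after multiplying all weights by $1+\eta$, any $u$ consecutive positions include a weight of at least $u$. We show by induction on $u\ge0$ that their total scaled weight is at least $(u+1)\log(u+1)-u$. This is trivial for $u=0$. Otherwise, split the window at a job of scaled weight at least $u$. The two sides have lengths summing to $u-1$. By convexity of $z\log z$, the total is at least
\[
u+(u+1)\log\frac{u+1}2-(u-1)=(u+1)\log(u+1)-u .
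\]
The true weight of the final stack is thus at least $N(\log N-1)/(1+\eta)\ge N(\log N-2)$.

\emph{Remaining volumes.} If position $i$ holds a job of rank $k$, put $\rho_i=x_iK^{-k}$. Whatever the ranks, $\rho_{i+1}\le\rho_i/K$ and $\rho_i\ge K^2$. The second wait of a round landing at $i$ lasts at most $2x_iK^{-r-2}\le2\rho_i/K^2$, where $\rho_i$ refers to the new job. So that job ends its round with remaining volume at least $3\rho_i/4$.

During the first wait, the other jobs receive at most $q-x_{n+1}<q$ units of work. Suppose $i\ge2$. If $i=a$, then $q\le p\le2x_i\le\rho_{i-1}/K$. If $i>a$, then the job at position $i-1$ has rank less than $k$, and the minimality of $i$ gives $q<x_{i-1}K^{-k}\le\rho_{i-1}/K$. Counting both waits, a round landing at $i$ gives at most $2\rho_{i-1}/K$ units to the jobs at positions below $i$.

Now fix a job recorded at position $l$. While it stays in the stack, the vector of ranks at positions $l+1,\dots,l+d$ never decreases lexicographically. That vector increases in every round landing at $l+d$. So there are at most $(r+1)^d$ such rounds, and each gives the job at most $2\rho_lK^{-d}$ units. The work it receives after its own round is at most
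\[
2\rho_l\sum_{d\ge1}\Bigl(\frac{r+1}K\Bigr)^d=\frac{\rho_l}2 .
\]
It keeps remaining volume at least $\rho_l/4\ge3$.

\emph{The offline schedule.} We maintain the following invariant at each time $t$ between rounds. For every $0\le l\le n$ there is a set $J_l$ of weight at most $l$ such that some schedule of speed $1$ completes all other released jobs by time $t+S_n-S_l$. This holds initially.

Let $t'=t+S_n-S_{a-1}$ be the end of the first wait of the next round. For $l\le n$, append the new job to the schedule for $J_l$. The resulting schedule finishes by $t+S_n-S_l+p=t'+S_{n+1}-S_l$. For $l=n+1$, let $J_{n+1}$ consist of $J_{a-1}$ and the new job. Its weight is at most $a-1+b_k=n+1$, and all other jobs can be completed by $t'$. The round ends at time $t''=t'+S_{n+1}-S_i$, and $t'+S_{n+1}-S_l=t''+S_i-S_l$. So the invariant is preserved. Taking $l=N$ at time $t_0$ proves the last statement.
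\end{proof}

\begin{lemma}\label{lem:stream}
Let $\Lambda=U^3$. For every deterministic online algorithm, with arbitrary speed $s(t)$, there is an instance with weights in $[1,N]$ such that:
\begin{enumerate}
\item some schedule of speed at most $1$ finishes by time $2\Lambda$ and has weighted flow-time at most $(N+2)\Lambda$;
\item if $\int_0^{2\Lambda}(s(t)-1)_+\,dt\le1$, then the algorithm has weighted flow-time at least $N(\log N-2)\Lambda$.
\end{enumerate}
\end{lemma}
\begin{proof}
Run the adversary, but let it measure remaining volumes as if the algorithm's rates were divided by $\max\{1,s(t)\}$. These reduced rates sum to at most $1$, so Lemma~\ref{lem:stack} applies to them. Then, starting at $t_0$ and throughout $[t_0,t_0+\Lambda)$, release a job of weight $1$ and size $N^{-2}$ every $N^{-2}$ time units.

Offline, follow Lemma~\ref{lem:stack} until $t_0$, serve the stream as it arrives, and then complete the remaining jobs. This schedule finishes by $\Lambda+2U\le2\Lambda$. Its weighted flow-time is at most $U^2+\Lambda+N(\Lambda+2U)\le(N+2)\Lambda$.

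Under the assumption of the second statement, each stack job has true remaining volume at least $2$ at time $t_0$. Let $t\in[t_0,t_0+\Lambda)$. If no stack job is complete at $t$, the pending weight is at least $N(\log N-2)$. Otherwise the stream has received at most $(t-t_0+1)-2$ units of work, while at least $t-t_0$ units of it have been released. So at least $N^2$ stream jobs are pending. Integrating over $t$ completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $P$ be convex, strictly increasing and differentiable, with $P(0)\ge0$, and let $A\ge0$. If $\Gamma$ is finite and exceeds an absolute constant, then every deterministic algorithm for weighted flow-time plus energy on a single machine has competitive ratio at least
\[
\log\log\Gamma-3\log\log\log\Gamma-O(1).
\]
If $\Gamma=\infty$, no deterministic algorithm has a bounded ratio.
\end{theorem}
\begin{proof}
Let $N\ge4$ be such that $\Lambda^2<\Gamma$. Choose $s_1>0$ with $s_1P'(s_1)/P(s_1)\ge\Lambda^2$. Measure speed in units of $s_1$, and power and weight in units of $P(s_1)$. Choose the unit of time so large that the wake-up cost is at most $1$. In these units $P(1)=1$, and convexity gives $P(s)\ge\Lambda^2(s-1)_+$.

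Take the instance of Lemma~\ref{lem:stream}. Staying active on $[0,2\Lambda]$ gives an offline cost of at most $(N+2)\Lambda+2\Lambda+1\le(N+5)\Lambda$. The algorithm either has weighted flow-time at least $N(\log N-2)\Lambda$, or uses energy at least $\Lambda^2$, which is larger still. So its ratio is at least
\[
\frac{N(\log N-2)}{N+5}\ge\log N-3 .
\]
Since $\log\Lambda=O(N\log^3N)$, we may take $N=\Omega\bigl(\log\Gamma/(\log\log\Gamma)^3\bigr)$. If $\Gamma=\infty$, every $N\ge4$ is allowed.
\end{proof}

For $P(s)=s^\alpha+g$, Theorems~\ref{thm:upper} and~\ref{thm:lower} show that the optimal deterministic ratio is $(1+o(1))\log\log\alpha$, uniformly in $g$ and $A$.

\section{Minimizing Weighted Flow-Time at Fixed Speed}\label{sec:fixed}

\paragraph{The problem.}
There is now one machine, with no energy cost and no sleep state. The offline schedule has speed $1$, and the objective is the total weighted flow-time.

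\begin{corollary}\label{cor:fixed}
With online speed $1+\epsilon$, the optimal deterministic ratio is $(1+o(1))\log\log(1/\epsilon)$ as $\epsilon\to0$. With online speed $1$ and weights within a factor $\Delta\ge4$ of one another, it lies between $\log\Delta-4$ and $\log\Delta+3$.
\end{corollary}
\begin{proof}
For speed $1+\epsilon$, take the least $M\ge2$ with $3/\sqrt D\le\epsilon$, and serve the layout at full speed whenever $y>0$. The function $\Phi_0$ of \eqref{eq:phi} does not increase at arrivals. Where it is positive, its derivative is at most $s^*-1\le0$. So it vanishes identically, and $y\le\sigma W^*$ at all times. Lemma~\ref{lem:weight} gives the ratio $\sigma\kappa=(1+o(1))\log\log(1/\epsilon)$.

For speed $1$, apply the selection rule to the set $T$ of all pending jobs. Define
\[
X(\lambda)=q(T)-\max\{q(J):J\subseteq T,\ h(J)\le\lambda\}.
\]
This function is positive exactly for $\lambda<h(T)$. It satisfies \eqref{eq:service} by Lemma~\ref{lem:rule}. By \eqref{eq:sub}, it satisfies the inequalities of Lemma~\ref{lem:arrival} with $\epsilon=0$ and $\sigma=1$. The same argument therefore gives $h(T)\le W^*$. The jobs span at most $\log\Delta+2$ levels, so \eqref{eq:band} gives the ratio $\log\Delta+3$.

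For the lower bounds, Lemma~\ref{lem:stream} gives a ratio of at least $\log N-3$ whenever its integral condition holds. At speed $1+\epsilon$, take the largest $N$ with $2\Lambda\epsilon\le1$. At speed $1$, take $N=\lfloor\Delta\rfloor$.
\end{proof}

\end{document}
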